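# Approximate descriptions of linearised matroid polytopes for arbitrary monomials of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Fischer and McCormick determined the linearised matroid polytope for one chain of nested monomials, in order to obtain strong cutting planes for general polynomial objectives. We extend their inequalities from chains to forests and determine how strong they are in general. Take any matroid and any set of monomials of degree at most $d$ whose interaction graph is $k$-degenerate. Here $d$ is fixed, and for $d>2$ the initial segments of the monomials receive variables as well. Every point $(x,y)$ satisfying the new inequalities can be rounded in polynomial time to a random independent set that has marginals exactly $x$ and satisfies each monomial $h$ with probability at least $y_h/O(k^{d-1})$. The same holds for bases and for monomials with complemented variables. Unless P = NP, no polynomial-time algorithm has an approximation factor of smaller order in $k$. For disjoint quadratic monomials our factor is 6, whereas the Lasserre hierarchy needs linearly many rounds to reach any constant.

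## 1 Introduction

A polynomial objective over a combinatorial structure is usually treated by introducing one variable per monomial. The resulting linear relaxations tend to be weak. Buchheim and Klein [3] proposed to strengthen them with the facets that arise when only one monomial is present. These facets are known for forests and spanning trees [3,10] and for bipartite matchings [24]. For general matroids, Fischer, Fischer and McCormick gave complete descriptions for a chain of nested monomials [11] and for all monomials on a given set of elements [12].

The main motivation given in [11] is to use such inequalities for arbitrary polynomials. This leaves a basic question open. Can strengthened rank inequalities give a relaxation of provable quality when there are many monomials that are not nested? A tractable exact description is out of reach, because disjoint cubic monomials already encode three-dimensional matching. We show that there is an explicit approximate description, that it is exact in the original variables, and that its factor has the best possible order.

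Let $M=(E,\mathcal I)$ be a matroid on $n$ elements, given by an oracle for its rank function $r$, with $r(E)\ge1$. The family $\mathcal S$ of *feasible sets* is either $\mathcal I$ or the family of bases. We write $x(T)=\sum_{e\in T}x_e$ and $T+e=T\cup\{e\}$, and $\chi^S$ is the incidence vector of $S$.

Each element $e$ has two *literals*. The literal $e$ is true for $S$ if $e\in S$, and $\bar e$ is true if $e\notin S$. A *monomial* $h$ is a set of at least two literals of distinct elements, and its *degree* is $|h|$. It is *plain* if it contains no complemented literal. We put $y^S_h=1$ if all literals of $h$ are true for $S$, and $y_h^S=0$ otherwise. For a set $H$ of monomials, $c\in\mathbb Q^E$ and $\gamma\in\mathbb Q^H_+$, we study

$$\max\{c(S)+\gamma^Ty^S: S\in\mathcal S\}\tag{OPT-$H$}$$

and the polytope

$$P_M^H=\operatorname{conv}\{(\chi^S,y^S):S\in\mathcal S\}.$$

Every polynomial in 0–1 variables takes this form, up to a constant, by repeated use of $-ab=a(1-b)-a$. We assume that each monomial is *satisfiable*, i.e., true for some feasible set. The others are detected by rank queries, and their variables are fixed to zero.

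The *interaction graph* joins two elements if they occur in a common monomial. It is *$k$-degenerate* if $E$ can be ordered so that each element has at most $k$ earlier neighbours. Given such an order, we call $H$ *closed* if it contains all initial segments of length at least two of its members. If the degree is at most $d$, closing $H$ adds at most $(d-2)|H|$ monomials and does not change the interaction graph.

**Definition 1** Let $\kappa\ge1$. A linear system $R$ that is valid for $P_M^H$ is a *$\kappa$-description* if for every solution $(x,y)$ of $R$ there is a $y'\ge y/\kappa$ with $(x,y')\in P^H_M$. It is *effective* if a polynomial-time algorithm, given $c$ and $\gamma\ge0$, finds a set $S\in\mathcal S$ and a list of constraints of $R$ that imply

$$c^Tx+\tfrac1\kappa\gamma^Ty\le c(S)+\gamma^Ty^S.\tag{1}$$

The algorithm alone forces a valid system to be a $\kappa$-description. Indeed, the polyhedron $P_M^H-(\{0\}\times\mathbb R_+^H)$ is defined by rational inequalities $c^Tx+\gamma^Ty\le\tau$ with $\gamma\ge0$, and by (1) the point $(x,y/\kappa)$ satisfies them all.

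Our main result is the following.

**Theorem 2** *Fix $d\ge2$.*

1. *For every matroid and every closed set $H$ of monomials of degree at most $d$ with a $k$-degenerate interaction graph, the forest rank inequalities of Sect. 2 yield an effective $\kappa$-description of $P_M^H$ with $\kappa=8(32dk)^{d-1}$.*
2. *There is an absolute constant $\varepsilon>0$ such that, for every $k\ge d-1$, it is NP-hard to approximate* (OPT-$H$) *on these instances within a factor $\kappa$ with $1\le\kappa<(\varepsilon k/d)^{d-1}$. This holds for partition matroids, plain monomials and $c=0$.*

For plain quadratic monomials we obtain the factor $12a$, where $a$ is the arboricity of the interaction graph. For plain laminar families we obtain $8d$. Neither needs additional variables.

The guarantee is one-sided: it bounds each monomial from below. It therefore gives no approximation ratio for minimising non-negative quadratic costs. Remark 13 states what it gives for quadratic functions with arbitrary signs.

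We know of no earlier guarantee of this kind for linearised matroid polytopes, but several lines of work are close.

- For monotone objectives over a matroid, Feldman and Izsak [9] obtain a ratio linear in the supermodular degree. For plain monomials this corresponds to the maximum degree of the interaction graph, which is unbounded already for $k=1$. Their ratio applies to the whole objective.
- Sviridenko, Vondrák and Ward [22] gave guarantees without loss on a linear term for submodular functions. Swap rounding [6] preserves marginals, but it produces negative correlation, while we need positive correlation.
- For disjoint monomials, the simplest of our inequalities resemble the constraints of Vande Vate's fractional matroid matching polytope [23]. Similar subspace conditions occur in recent work on the matroid secretary problem [1].
- Lee, Sviridenko and Vondrák [19] showed that the natural relaxation of matroid parity needs linearly many Sherali–Adams rounds to reach a constant gap. Theorem 16 gives the corresponding bound for the Lasserre hierarchy.

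Our algorithm borrows the recursive greedy scheme for trees [4], prices obtained by contraction [15], and the doubling rule for streaming matchings [8].

Section 2 introduces the inequalities and analyses them for one forest. Section 3 passes to arbitrary monomials, Sect. 4 treats separation and rounding, and Sect. 5 contains the lower bounds. Section 6 shows that the result fails for the intersection of two matroids. Two proofs are postponed to the Appendix.

## 2 Approximate description for forests of nested monomials

In this section the feasible sets are the independent sets. Let $F$ be a rooted forest on a non-empty set $V\subseteq E$. We add an artificial node $0$ as the parent of all roots. We write $p(v)$ for the parent of $v$, and $u\succeq v$ if $u$ lies in the subtree of $v$.

Let $A_v\subseteq V$ consist of $v$ and its ancestors, with $A_0=\emptyset$. We assume that each $A_v$ is independent and has at most $d$ elements, where $d\ge2$. The variable $z_v$ stands for $\prod_{e\in A_v}x_e$, and $z_0:=1$. If $F$ is a single path, these are the nested monomials of [11].

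**Definition 3** A *labelling* is a family $(T_v)_{v\in V+0}$ of subsets of $E$ with $T_v\supseteq T_{p(v)}+v$ for all $v\in V$. Its coefficients are

$$\alpha_v=|\{v\}\setminus T_0|+r(T_{p(v)})-r(T_v).$$

The *system of $F$* is

$$x\ge0,\qquad 0\le z_v\le x_v,\qquad z_v\le z_{p(v)}\qquad(v\in V),\tag{2}$$

$$x(T_0)+\sum_{v\in V}\alpha_vz_v\le r(T_0)\qquad\text{for every labelling.}\tag{3}$$

We call (3) the *forest rank inequalities*.

For a path and $T_v=T_0\cup A_v$, these are the extended rank inequalities of [11]. Two things are new. All branches of $F$ are lifted into one inequality, so they share the slack of $T_0$. Moreover, the set may grow at any node, at a price that is paid only if the monomial of that node is true. For example, let $F$ be a star with centre $v$ and pairwise parallel leaves. Then $T_0=\emptyset$ and $T_u=V$ for $u\in V$ give $\sum_{u\ne v}z_u\le z_v$.

**Lemma 4** *Let $S\in\mathcal I$, and let $Z\subseteq S\cap V$ be closed under taking ancestors. Then $(\chi^S,\chi^Z)$ satisfies* (2) *and* (3).

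*Proof* Only (3) needs an argument. Build $T=T_0\cup\bigcup_{v\in Z}T_v$ by adding the sets one at a time, parents before children. When $T_v$ is added, $T_{p(v)}$ is already present. By submodularity,

$$r(T)\le r(T_0)+\sum_{v\in Z}\big(r(T_v)-r(T_{p(v)})\big).$$

The set $(S\cap T_0)\cup(Z\setminus T_0)$ is an independent subset of $T$. Hence $|S\cap T_0|+|Z\setminus T_0|\le r(T)$, and (3) follows. □

A node of $V+0$ is a *fork* if at least two of its children are not leaves. Let $b$ be the largest number of forks on a path from $0$ to a leaf, and put

$$\kappa(F)=(4d-2)^b.$$

We always have $b\le d-1$. A single path has $b=0$. Disjoint paths, and disjoint stars rooted at their centres, have $b\le1$.

**Theorem 5** *Given $c\in\mathbb Q^E$ and $\gamma\in\mathbb Q_+^V$, one can find in polynomial time a set $S\in\mathcal I$ and $O(n^2)$ inequalities* (3) *which, together with* (2), *imply*

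$$c^Tx+\gamma^Tz\le c(S)+\kappa(F)\sum_{v\in V:\,A_v\subseteq S}\gamma_v.$$

*The procedure calls the greedy algorithm $O(n)$ times.*

The proof has three steps. We first combine inequalities (3) into upper bounds indexed by price vectors. We then show that the excess of a subtree does not grow when prices are raised. Finally, we construct prices and a solution together.

For $v\in V+0$ and $w\in\mathbb R^E_+$ let

$$G_v(w)=\max\{c(S)+w(S\setminus A_v):A_v\subseteq S\in\mathcal I\}.$$

Put $L_\theta(w)=\{e:c_e+w_e>\theta\}$. The greedy algorithm [7] in the contraction $M/A_v$ gives

$$G_v(w)=c(A_v)+\int_0^\infty\big(r(L_\theta(w)\cup A_v)-|A_v|\big)\,d\theta.\tag{4}$$

**Definition 6** A *pricing at $v$* is a family $W=(w^u)_{u\succeq v}$ of vectors in $\mathbb R^E_+$ with $w^u\ge w^{p(u)}$ for all $u\succ v$. For $u\succ v$ put

$$\delta_u=\gamma_u+G_u(w^u)-G_{p(u)}(w^{p(u)}).$$

The *value* of $W$ is $U(W)=G_v(w^v)+\max_Z\sum_{u\in Z}\delta_u$. Here $Z$ ranges over the sets of proper descendants of $v$ with $p(u)\in Z+v$ for all $u\in Z$.

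Let $W_t$ be the restriction of $W$ to the subtree of $t$, and write $(\cdot)_+$ for the positive part. The maximum splits over the children of $v$, so

$$U(W)=G_v(w^v)+\sum_{t:\,p(t)=v}\big(\gamma_t+U(W_t)-G_v(w^v)\big)_+.\tag{5}$$

**Lemma 7** *For every pricing $W$ at $0$ there are $O(n^2)$ explicit inequalities* (3) *which, together with* (2), *imply $c^Tx+\gamma^Tz\le U(W)$.*

*Proof* For each $\theta>0$ the sets $T_v^\theta=L_\theta(w^v)\cup A_v$ form a labelling. It changes only at the $O(n^2)$ values $c_e+w_e^v$. Put $\rho_v(\theta)=r(T_v^\theta)-|A_v|$, and put $z_e=0$ for $e\in E\setminus V$. Since $|A_v|=|A_{p(v)}|+1$, inequality (3) reads

$$\sum_{e\in T_0^\theta}(x_e-z_e)+\sum_{v\in V}z_v\big(\rho_{p(v)}(\theta)-\rho_v(\theta)\big)\le\rho_0(\theta).$$

We integrate over $\theta>0$. The first sum becomes $\sum_e(c_e+w_e^0)_+(x_e-z_e)$, which is at least $\sum_ec_e(x_e-z_e)$ by (2). By (4), the integral of $\rho_{p(v)}-\rho_v$ equals $c_v+\gamma_v-\delta_v$. Therefore

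$$c^Tx+\gamma^Tz\le G_0(w^0)+\sum_{v\in V}\delta_vz_v.$$

By (2), the vector $z$ is the average over $\tau\in(0,1)$ of the incidence vectors of the sets $\{v\in V:z_v>\tau\}$. These sets are closed under taking ancestors. So the right-hand side is at most $U(W)$. □

We write $\vee$ for the componentwise maximum, and $W\vee s=(w^u\vee s)_u$.

**Observation 8** *Let $t$ be a child of $v$, and let $W$ be a pricing at $t$. If $0\le w\le w^t$ and $w\le s$, then*

$$U(W\vee s)-G_v(s)\le U(W)-G_v(w).$$

*Proof* Put $w^v=w$, so that $w^v\vee s=s$. Fix $u\succeq t$ and $\theta>0$. The set $X=L_\theta(w^{p(u)})\cup A_{p(u)}$ is contained in $X'=L_\theta(w^u)\cup A_u$. Taking maxima with $s$ adds $L_\theta(s)$ to both sets. By submodularity this does not increase $r(X')-r(X)$.

By (4), none of the differences $G_u(w^u)-G_{p(u)}(w^{p(u)})$ with $u\succeq t$ increases. The quantity $U(W)-G_v(w)$ is a non-decreasing function of these differences. □

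Let $f_v(S)=\sum_{u\succ v,\,A_u\subseteq S}\gamma_u$. Let $\kappa_v=(4d-2)^{b_v}$, where $b_v$ is the largest number of forks on a downward path from $v$ to a leaf.

**Lemma 9** *Let $v\in V+0$ not be a leaf, and let $w\ge0$ vanish on all proper descendants of $v$. Then one can construct an independent set $S\supseteq A_v$ and a pricing $W$ at $v$ with $w^v\ge w$ such that*

$$U(W)\le c(S)+w(S\setminus A_v)+\kappa_vf_v(S).\tag{6}$$

*Proof* We use induction on the height of $v$. Let $t_1,\dots,t_m$ be the children of $v$ that are not leaves. The other children contribute linear terms, which we absorb by setting

$$w_0=w+\sum_{t\text{ leaf child of }v}\gamma_t\chi^{\{t\}}.$$

For each vector $w_i$ below, write $\Lambda_i(S)=c(S)+w_i(S\setminus A_v)$ and $g_i=G_v(w_i)$. A *maximiser* of $\Lambda_i$ is always taken among the independent sets containing $A_v$.

We will choose $w^v\ge w_0$, and we set $w^t=w^v$ for each leaf child $t$. Then $U(W_t)=G_t(w^v)\le G_v(w^v)-\gamma_t$. So the leaf children contribute nothing to the sum in (5).

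*Case $m\le1$.* Put $w^v=w_0$, and let $S_0$ be a maximiser of $\Lambda_0$. If $m=0$, then $S_0$ satisfies (6). If $m=1$, apply induction to $(t_1,w_0)$ to obtain $S_1$ and the prices in the subtree of $t_1$. By (5),

$$U(W)\le\max\{\Lambda_0(S_0),\ \Lambda_0(S_1)+\gamma_{t_1}+\kappa_{t_1}f_{t_1}(S_1)\}.$$

The set that attains this maximum satisfies (6).

*Case $m\ge2$.* Put $\lambda=\kappa_v/(4d-2)$, so that $\lambda\ge\kappa_{t_i}\ge1$ for all $i$. For $i=1,\dots,m$ in turn, apply induction to $(t_i,w_{i-1})$ to obtain $S_i$ and $W_i$, and define

$$Z_i=\{u\succeq t_i:A_u\subseteq S_i\},\qquad\varphi_i=\gamma(Z_i),\qquad q_i=g_{i-1}-\Lambda_{i-1}(S_i).$$

Thus $\varphi_i$ is the reward that $S_i$ collects in the $i$th subtree, and $q_i\ge0$ is its cost at the current prices. We *accept* $i$ if $q_i\le\lambda\varphi_i$. In that case we add a bonus:

$$w_i=w_{i-1}+\beta_i,\qquad\beta_i=2\lambda\sum_{u\in Z_i}\gamma_u\chi^{A_u\setminus A_v}.$$

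Otherwise we put $w_i=w_{i-1}$. The bonus $\beta_i$ is supported on the subtree of $t_i$. Hence $w_{i-1}$ vanishes on the whole subtree of $t_i$, as the induction requires.

Finally, let $S$ be a maximiser of $\Lambda_m$. Define $W$ by $w^v=w_m$ and $W_{t_i}=W_i\vee w_m$. This is a pricing at $v$.

Let $\varphi$, $q$ and $\beta$ be the sums of $\varphi_i$, $q_i$ and $\beta_i$ over the accepted indices. Split $\varphi=\varphi^++\varphi^-$, where $\varphi^+$ collects the terms $\gamma_u$ with $A_u\subseteq S$.

**Claim 1** $U(W)\le\Lambda_0(S)+\beta(S)+\lambda\varphi-q$.

*Proof of Claim 1* As $w_{i-1}$ vanishes at $t_i$, the induction hypothesis gives

$$\gamma_{t_i}+U(W_i)\le\Lambda_{i-1}(S_i)+\lambda\varphi_i=g_{i-1}+\lambda\varphi_i-q_i.$$

Observation 8 turns this into $\gamma_{t_i}+U(W_i\vee w_m)-g_m\le\lambda\varphi_i-q_i$. The right-hand side is non-negative exactly for the accepted indices. Now use (5) and $g_m=\Lambda_0(S)+\beta(S)$.

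**Claim 2** $2\lambda\varphi^-\le q$ *and* $\varphi^-\le\varphi^+$.

*Proof of Claim 2* If $i$ is accepted, the support of $\beta_i$ lies in $S_i\setminus A_v$. Hence $g_i\ge\Lambda_i(S_i)=g_{i-1}-q_i+\beta_i(E)$. Summing gives $g_m\ge g_0-q+\beta(E)$.

On the other hand, $g_m=\Lambda_0(S)+\beta(S)\le g_0+\beta(S)$. Thus $\beta(E\setminus S)\le q$. Each node $u$ counted in $\varphi^-$ contributes at least $2\lambda\gamma_u$ to $\beta(E\setminus S)$, which proves the first inequality. The second follows from it, because $q\le\lambda(\varphi^++\varphi^-)$ by the acceptance rule.

The set $S$ contains at most $d$ elements of any $A_u$, and at most $d-1$ if $A_u\not\subseteq S$. So $\beta(S)\le2\lambda(d\varphi^++(d-1)\varphi^-)$. The two claims yield

$$U(W)-\Lambda_0(S)\le\lambda\big((2d+1)\varphi^++(2d-3)\varphi^-\big)\le\lambda(4d-2)\varphi^+=\kappa_v\varphi^+.$$

The leaf rewards included in $\Lambda_0(S)$ and the rewards in $\varphi^+$ are distinct terms of $f_v(S)$. This proves (6). □

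*Proof of Theorem 5* Apply Lemma 9 with $v=0$ and $w=0$, and then apply Lemma 7. Each node is processed at most once, and a node with $m$ non-leaf children needs at most $m+1$ greedy calls. All prices are integer combinations of the $\gamma_u$ with coefficients at most $2\kappa(F)$, so they have polynomial size. □

## 3 Approximate description for arbitrary monomials

We now cover $H$ by forests whose nodes are literals. Such a forest must contain no pair $e,\bar e$, and all its sets $A_v$ must be satisfiable. It is *plain* if no node is complemented.

A forest is *attached* to $H$ if each $z_v$ is replaced by an affine function of $(x,y)$ with the following property. At every point $(\chi^S,y^S)$ with $S\in\mathcal S$, the vector $z$ is the incidence vector of a set of true literals that is closed under taking ancestors. The forest *covers* $h$ if $A_v=h$ and $z_v=y_h$ for some node $v$.

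We will use the multiple exchange theorem [13]: for bases $B_1,B_2$ and $X\subseteq B_1\setminus B_2$ there is a set $Y\subseteq B_2\setminus B_1$ such that $(B_1\setminus X)\cup Y$ and $(B_2\setminus Y)\cup X$ are both bases. Such a set can be found by matroid partitioning.

**Lemma 10** *Let $F$ be attached to $H$. Put $\kappa'(F)=\kappa(F)$ if $F$ is plain, and $\kappa'(F)=2\kappa(F)$ otherwise. Then $F$ gives a system $R(F)$ that is valid for $P_M^H$. For $c$ and $\gamma\ge0$ one can find in polynomial time a set $S\in\mathcal S$ and constraints of $R(F)$ that imply*

$$c^Tx+\frac1{\kappa'(F)}\sum_{h\text{ covered by }F}\gamma_hy_h\le c(S)+\gamma^Ty^S.\tag{7}$$

*Proof* Give the node covering $h$ the reward $\gamma_h/\kappa'(F)$, and give all other nodes the reward zero.

*Plain forests.* For independent sets, take the system of $F$ and use Lemma 4 and Theorem 5. For bases, add the equation $x(E)=r(E)$. We may then add a constant to all entries of $c$ to make them positive. Extending the set from Theorem 5 to a basis does not lower its value.

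*General forests, bases.* Let $N$ be the direct sum of $M$ on the literals $e$ and of the dual matroid $M^*$ on the literals $\bar e$. The literals that are true for a basis of $M$ form a basis of $N$. Let $R(F)$ be the system of $F$ in $N$, with $x_{\bar e}=1-x_e$, together with $x(E)=r(E)$. It is valid by Lemma 4.

Apply Theorem 5 to $N$, with weight $C+c_e/2$ on $e$ and weight $C-c_e/2$ on $\bar e$. Here $C$ is chosen to make all weights positive. Extend the result to a basis $B_1\cup\{\bar e:e\notin B_2\}$ of $N$, where $B_1$ and $B_2$ are bases of $M$. Let $\Gamma$ be the sum of $\gamma_h$ over the covered monomials contained in this basis. After cancelling the constant $Cn-c(E)/2$, we have

$$c^Tx+\frac1{\kappa'(F)}\sum_{h\text{ covered by }F}\gamma_hy_h\le\frac{c(B_1)+c(B_2)+\Gamma}2.$$

Apply the exchange theorem to $X=\{e\in B_1\setminus B_2:\bar e\text{ is a node of }F\}$. This gives bases $B=(B_1\setminus X)\cup Y$ and $B'=(B_2\setminus Y)\cup X$.

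If $e\in B_1$ is a node of $F$, then $\bar e$ is not a node, so $e\in B$. If $\bar e$ is a node and $e\notin B_2$, then $e\notin B$. Hence every monomial counted in $\Gamma$ is true for $B$. Since $c(B)+c(B')=c(B_1)+c(B_2)$, the better of $B$ and $B'$ satisfies (7).

*General forests, independent sets.* Add $r(E)$ coloops of weight zero to $M$ and truncate to rank $r(E)$. The independent sets of $M$ are exactly the intersections of the new bases with $E$. Use the previous case, with $1-x(E)/r(E)$ substituted for each new variable. The resulting system is valid, as one sees by averaging over all completions of an independent set to a basis. □

**Lemma 11** *Let $F_1,\dots,F_m$ be polynomially many forests attached to $H$. Suppose that $\pi$ is a probability vector with*

$$\sum_{j:\,F_j\text{ covers }h}\frac{\pi_j}{\kappa'(F_j)}\ge\frac1\kappa\qquad\text{for all }h\in H.$$

*Then the systems $R(F_j)$ together form an effective $\kappa$-description. In particular, if every monomial is covered, one may take $\kappa=\sum_j\kappa'(F_j)$.*

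*Proof* Return the best of the $m$ sets given by Lemma 10. Averaging (7) with the weights $\pi_j$ and using $y\ge0$ gives (1). For the last statement, take $\pi_j$ proportional to $\kappa'(F_j)$. □

*Proof of Theorem 2, part 1* Let $k'$ be the power of two with $k\le k'<2k$. Each element $e$ draws a uniform triple consisting of a sign, a bit and an index $j\in\{1,\dots,k'\}$. The sign selects one literal of $e$ as a node. This node is a root if the bit is $0$ or if $e$ has fewer than $j$ earlier neighbours. Otherwise its parent is the selected literal of the $j$th earlier neighbour of $e$.

Keep the nodes $v$ for which $A_v$ is a satisfiable single literal or a member of $H$. Since $H$ is closed, the ancestors of a kept node are kept. For a root let $z_v$ be $x_e$ or $1-x_e$, according to its sign. For the other nodes let $z_v=y_{A_v}$. This is an attached forest with $\kappa'(F)\le2(4d-2)^{d-1}$. If it is empty, we replace it by a single satisfiable literal.

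A monomial of degree $i\le d$ is covered if its $i$ signs are selected, its first literal is a root, and each later literal has the preceding one as its parent. If the triples are $d$-wise independent, this has probability at least

$$4^{-i}(k')^{-(i-1)}\ge4^{-d}(2k)^{-(d-1)}.$$

To obtain such triples, take the smallest field of characteristic two with at least $\max\{n,4k'\}$ elements. Evaluate a uniformly random polynomial of degree less than $d$ at $n$ distinct points, and keep $\log_2(4k')$ bits of each value. This sample space has size $n^{O(d)}$. Lemma 11 now applies with the factor

$$2(4d-2)^{d-1}\,4^d(2k)^{d-1}\le8(32dk)^{d-1}.\qquad\square$$

Direct covers give better constants for two families.

**Corollary 12** *For every matroid there is an effective $\kappa$-description in the variables $(x,y)$ alone in the following cases.*

1. *All monomials are quadratic and the interaction graph has arboricity $a$. Then $\kappa=12a$ for plain monomials, and $\kappa=96a$ in general.*
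2. *The monomials are plain and have degree at most $d$, where $d$ may be part of the input. Then $\kappa=1$ for one chain, $\kappa=4d-2$ for chains on disjoint sets of elements, and $\kappa=8d$ for a laminar family.*

*Proof* 1. Partition the interaction graph into $a$ forests and root them. Split each into two star forests, according to the parity of the depth of the upper end of an edge. Each star forest has $\kappa(F)\le6$. In the general case take four copies of it, one for each choice of a common sign for the centres and a common sign for the leaves. Keep only the edges that are monomials of $H$, and apply Lemma 11.

2. Represent a chain by a path on which all its members are initial segments. Let $z_v=y_h$ for the smallest member $h$ containing $v$. Disjoint chains then give one attached forest with $b\le1$, and a single chain gives $b=0$.

In a laminar family, link each non-minimal member to one of its largest proper subsets in the family. This partitions $H$ into chains. The *level* of a chain is the number of unlinked steps on the way to it from a maximal member. Each such step at least halves the cardinality. So the chains of level $j$ live on disjoint sets and have degree at most $d/2^j$. Lemma 11 gives $\kappa\le\sum_{j\ge0}4d/2^j=8d$. □

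**Remark 13** Let $f(x,y)$ be a linearised quadratic function with arbitrary signs whose interaction graph has arboricity $a$. Let $\underline f(x)$ be its minimum over the standard linearisation for fixed $x$. Express the four monomials on each edge $\{e,e'\}$ as

$$y_{ee'},\qquad x_e-y_{ee'},\qquad x_{e'}-y_{ee'},\qquad 1-x_e-x_{e'}+y_{ee'}.$$

Then $f(x,y)-\underline f(x)$ is a non-negative combination of these expressions, with coefficients that do not depend on $y$. So for every solution $(x,y)$ of the system in Corollary 12 there is a point $(x,y')$ of the exact polytope with

$$f(x,y')-\underline f(x)\ge\frac{f(x,y)-\underline f(x)}{96a}.$$

## 4 Separation

We do not give an exact separation algorithm for (3). The following alternative is enough to obtain the full guarantee within a cutting plane method. The argument is that of Carr and Vempala [5], applied to our explicit lists of inequalities.

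**Theorem 14** *Let $R$ be an effective $\kappa$-description with rational $\kappa$. Given a rational point $(x,y)$, one can find in polynomial time either a violated constraint of $R$, or an explicit distribution on feasible sets $S$ with*

$$\Pr[e\in S]=x_e\quad(e\in E),\qquad\Pr[y_h^S=1]\ge y_h/\kappa\quad(h\in H).$$

*Proof* Apply the ellipsoid method [14] to the following system in the variables $(c,\gamma,\tau)$:

$$\gamma\ge0,\qquad c^Tx+\gamma^Ty/\kappa\ge\tau+1,\qquad c(S)+\gamma^Ty^S\le\tau\quad(S\in\mathcal S).$$

If a query point satisfies the first two conditions, run the algorithm of Definition 1. If $(x,y)$ violates a constraint on the returned list, output that constraint and stop. Otherwise (1) shows that the returned set $S$ violates the third condition.

If we never stop, every query point is cut off. The ellipsoid method then proves infeasibility using polynomially many sets $S$. By Farkas' lemma, some convex combination of the corresponding points $(\chi^S,y^S)$ equals $(x,y')$ with $y'\ge y/\kappa$. It is found by linear programming. □

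## 5 Lower bounds

We first show that the order $k^{d-1}$ cannot be improved. A *label cover instance* is a bipartite graph with sides $V_L$ and $V_R$ in which all vertices of $V_L$ have the same positive degree. Each vertex has a set of labels, and each edge $uv$ with $u\in V_L$ has a map $\pi_{uv}$ from the labels of $u$ to those of $v$. An assignment of labels *satisfies* $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

By the PCP theorem [2] and parallel repetition [20], there are constants $K>1$ and $0<s<1$ with the following property. For every fixed $t$, given an instance with label sets of size at most $K^t$, it is NP-hard to distinguish between two cases:

- a *yes-instance*, in which some assignment satisfies all edges;
- a *no-instance*, in which no assignment satisfies more than a fraction $s^t$ of them.

For $m\ge1$ let $Q$ be the set of all tuples $q=(u,v_1,\dots,v_m)$, where $u\in V_L$ and the $v_i$ are neighbours of $u$, not necessarily distinct. For an assignment $\psi$ to $V_R$ put

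$$J(q,\psi)=\max_\sigma\big|\{i:\pi_{uv_i}(\sigma)=\psi(v_i)\}\big|,$$

where $\sigma$ ranges over the labels of $u$. The next lemma is a subsampling argument in the spirit of [17]. Its proof is in the Appendix.

**Lemma 15** *There is an absolute constant $J_0$ with the following property. For every $m$ there is a $t$ such that, in every no-instance and for every $\psi$, the average of $J(q,\psi)$ over $q\in Q$ is at most $J_0$.*

*Proof of Theorem 2, part 2* Put $D=d-1$ and $m=\lfloor k/D\rfloor$, and choose $t$ by Lemma 15. We build a partition matroid with $D+1$ layers of classes, in which at most one element of each class may be chosen. Below, $q_j=(u_j,v_{j1},\dots,v_{jm})\in Q$ and $\sigma_j$ is a label of $u_j$. The subscript $<j$ denotes the first $j-1$ entries of a sequence.

- Layer $j\le D$ has a class for each $(q_{<j},v)$ with $v\in V_R$. Its elements are the tuples $(q_{<j},v;\sigma_{<j},\rho)$, where $\rho$ is a label of $v$.
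- Layer $D+1$ has a class for each $(q_1,\dots,q_D)$. Its elements are the tuples $(q_1,\dots,q_D;\sigma_1,\dots,\sigma_D)$.

For each element of layer $D+1$ and each $(i_1,\dots,i_D)\in\{1,\dots,m\}^D$ we create a monomial of reward one. It consists of that element and of the $D$ elements

$$\big(q_{<j},v_{ji_j};\ \sigma_{<j},\pi_{u_jv_{ji_j}}(\sigma_j)\big),\qquad j=1,\dots,D.$$

Rewards of equal monomials are added, and initial segments are included with reward zero. The construction has polynomial size.

Order the elements by layers. No two elements of one layer are adjacent. An element of layer $j$ determines $q_{<j}$ and $\sigma_{<j}$, so it has at most $m$ neighbours in each earlier layer. The interaction graph is therefore $k$-degenerate.

In a yes-instance, choosing all labels according to a satisfying assignment gives the value $|Q|^Dm^D$.

In a no-instance, consider any basis. For each $q_{<j}$, the entries $\rho$ of the elements chosen from the classes $(q_{<j},v)$ define an assignment $\psi_{q_{<j}}$ to $V_R$. The element chosen from the class $(q_1,\dots,q_D)$ lies in true monomials of total reward at most

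$$\prod_{j=1}^DJ(q_j,\psi_{q_{<j}}).$$

Sum over $q_D$, then over $q_{D-1}$, and so on, applying Lemma 15 each time. The value of the basis is at most $|Q|^DJ_0^D$, and by monotonicity so is that of every independent set.

The ratio between the two cases is $(m/J_0)^D\ge(k/(2J_0d))^{d-1}$. So $\varepsilon=1/(2J_0)$ suffices. □

Next we show that a constant factor is reached neither by the exact polytopes for few monomials nor by few rounds of a general lifting procedure. Recall that level $\ell$ of the Lasserre hierarchy [16] asks for a linear functional $\mathbb E$ on the polynomials in 0–1 variables with $\mathbb E[1]=1$. It requires $\mathbb E[g^2]\ge0$ and $\mathbb E[g^2\,\xi]\ge0$ for every polynomial $g$ of degree at most $\ell$ and every constraint $\xi\ge0$. As constraints we take the bounds, the standard linearisation and all rank inequalities.

**Theorem 16** *For $t\ge\ell\ge1$ there are a transversal matroid on $2t$ elements, a set $H$ of $t$ disjoint plain quadratic monomials, and a functional $\mathbb E$ with the following properties.*

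1. *It is feasible for level $\ell$ of the Lasserre hierarchy.*
2. *For every set $E'$ of at most $2\ell$ elements, its values on the variables $x_e$, $e\in E$, and on all monomials within $E'$ lie in the corresponding exact linearised polytope.*
3. *Every $\kappa$-description of $P_M^H$ that admits the resulting point $(x,y)$ has $\kappa\ge\frac16\sqrt{t/\ell}$.*

*Here the feasible sets are the independent sets.*

*Proof* Put $s=\lceil2\sqrt{\ell t}\,\rceil$, so that $2\ell\le s\le3\sqrt{\ell t}$. The monomials are $t$ disjoint pairs $\{a_i,b_i\}$. A set is independent if it contains at most $s$ complete pairs. This is the transversal matroid with one private slot per pair and $s$ common slots.

Let $\mathbb E$ be the expectation when each pair is independently taken completely or omitted completely, with probability $1/2$ each. Then all $x_e$ and $y_h$ equal $1/2$. Since $\sum_hy_h\le s$ holds on $P_M^H$, we get $\kappa\ge t/(2s)$, which proves part 3.

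For part 2, draw the at most $s$ pairs meeting $E'$ as before, and take one uniformly random element from every other pair. The outcome is always independent and has the required moments.

For part 1, only the rank inequalities can be violated by an outcome. Put $\sigma_i=x_{a_i}+x_{b_i}-1$. These are independent uniform signs. Given $T$, let $I$ index the pairs contained in $T$. The rank of $T$ is the number of pairs it meets plus $\min\{s,|I|\}$. Hence

$$r(T)-x(T)\ge\min\{s,|I|\}-\sum_{i\in I}\sigma_i.$$

If $|I|\le s$, this is non-negative for every outcome. Otherwise expand $g=\sum_{|J|\le\ell}\hat g(J)\prod_{j\in J}\sigma_j$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[g^2\sum_{i\in I}\sigma_i\Big]=2\sum_{i\in I}\sum_{J\ni i}\hat g(J)\,\hat g(J\setminus\{i\})\le2\sqrt{\ell\,\mathbb E[g^2]}\sqrt{t\,\mathbb E[g^2]}\le s\,\mathbb E[g^2].$$

Thus $\mathbb E[g^2(r(T)-x(T))]\ge0$. □

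On these instances the forest rank inequalities give $\kappa=6$, by Corollary 12. With $s=1$ the matroid above is the graphic matroid of $K_{2,t}$. The argument for part 2 then shows that all one-term polytopes of [3,10] together have a factor of at least $t/2$ on the forest problem. A truncation of this matroid was recently used by Rezazadeh [21] to obtain a gap for edge coverage.

The dependence on $d$ in Theorem 5 is also of the right order for every fixed $b$. The proof is in the Appendix.

**Proposition 17** *Fix $b\ge1$ and let $d$ be sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates* (OPT-$H$) *within $(\lfloor d/b\rfloor/13)^b$ for the monomials of a plain forest of depth at most $d$ with at most $b$ forks on each path. For $b=1$ this holds for disjoint monomials, and hence for laminar families.*

## 6 Extensions and future work

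The last section of [11] also asks about the intersection of two matroids. Definition 1 makes sense for any family of feasible sets, but our theorem does not carry over.

**Proposition 18** *Unless P = NP, there is no constant $\kappa$ for which the matchings of bipartite graphs with disjoint plain quadratic monomials have effective $\kappa$-descriptions.*

*Proof* Take a label cover instance with $s^t<1/\kappa$. For each of its vertices create two hubs. Join them by internally disjoint paths of a sufficiently large odd length, one for each label. The graph is bipartite. Between two hubs, a perfect matching uses the odd-numbered edges of exactly one path and the even-numbered edges of all the others. Thus perfect matchings correspond to assignments.

For each edge $uv$ and each label $\sigma$ of $u$, create a monomial of reward one. It consists of an odd-numbered edge on the path of $(u,\sigma)$ and an odd-numbered edge on the path of $(v,\pi_{uv}(\sigma))$. We use no edge twice. Give all edges the same linear weight, larger than the total reward.

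Evaluate (1) at the best perfect matching. The returned matching must then be perfect, and its assignment satisfies at least a $1/\kappa$ fraction of the optimal number of edges. This distinguishes yes-instances from no-instances. □

Three questions remain. The first is the best constant. For disjoint chains it lies between about $d/12$ (by [18], assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$) and $4d-2$. The second is whether the bound $\underline f$ in Remark 13 can be replaced by the true minimum over the polytope for fixed $x$, using a stronger system. The third concerns integral polymatroids. Splitting a variable into unit elements makes the interaction graph dense, so Theorem 2 gives no factor that is independent of the capacities.

## Appendix

*Proof of Lemma 15* Choose an integer $J_0$ with $Ks^{J_0/2}\le1/2$. Fix $\psi$. Let $p_u$ be the largest fraction of the edges at $u$ that a single label of $u$ satisfies. In a no-instance the average of $p_u$ is at most $s^t$. By Markov's inequality, $p_u>s^{t/2}$ holds for at most a fraction $s^{t/2}$ of the vertices $u$.

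For any other $u$, choose $v_1,\dots,v_m$ independently and uniformly among its neighbours. A union bound over the labels of $u$ and over the sets of $J_0$ indices gives

$$\Pr[J(q,\psi)\ge J_0]\le K^t\,2^m\,s^{tJ_0/2}\le2^{m-t}.$$

Since $J(q,\psi)\le m$, its average is at most $J_0-1+m(s^{t/2}+2^{m-t})$. This is at most $J_0$ for large $t$. □

*Proof of Proposition 17* Put $\ell=\lfloor d/b\rfloor$. Lee, Svensson and Thiery [18] proved that, for every $\eta>0$ and all large $\ell$, the $\ell$-dimensional matching problem cannot be approximated within $\ell/(12+\eta)$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Take an instance whose maximum matching has size $\nu$. A *copy* of it has one element for each incident pair of a hyperedge and a vertex. Elements with the same vertex form a class of a partition matroid with capacity one. The $\ell$ elements of each hyperedge form a path of the forest. The paths of a copy that lie completely in an independent set thus form a matching.

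Start with one copy, and hang a new copy below the end of each path. Repeat until there are $b$ levels. Give reward one to the ends of the paths on the last level, and reward zero to all other nodes. Put $c=0$. The forest has polynomial size, depth $b\ell\le d$, and at most $b$ forks on each path.

The optimal value is $\nu^b$. A solution of value $\mu$ contains at least $\mu^{1/b}$ complete paths in some copy. An approximation within $(\ell/13)^b$ would therefore yield a matching of size at least $13\nu/\ell$. □
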